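\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{tcolorbox}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage{thmtools, thm-restate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\cc}{\textup{\textsc{CongestedClique}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sfM}{\mathsf{M}}
\newcommand{\KL}[2]{D(#1\,\|\,#2)}

\title{A Simple Algorithm for Sampling Spanning Trees\\ in the Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Pemmaraju, Roy, and Sobel (PODC 2025) on sampling spanning trees in the \cc{} model. Their theorem says that, for every constant $c>0$, a spanning tree of a connected unweighted $n$-vertex graph can be sampled within total variation distance $1/n^c$ of uniform in $\tilde O(n^{1/2+\alpha})$ rounds, with polynomial-time local computation. Here $\alpha$ is the matrix multiplication exponent of the model. We obtain the same guarantee in $O(\sqrt n\log n)$ rounds.

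The algorithm repeatedly deletes about $\sqrt n$ random edges from a spanning tree and reconnects the pieces uniformly at random. There are at most $n$ pairs of pieces, so each repetition takes four rounds. The number of repetitions is bounded by a known entropy inequality, which we prove in under a page from the Matrix-Tree theorem and the AM--GM inequality. Anari and Haqi (2026) have a faster, polylogarithmic-round algorithm, which rests on distributed spectral sparsification and on a mixing theorem for isotropic strongly Rayleigh distributions. The proof given here uses only textbook facts.
\end{abstract}

\section{Introduction}
Kirchhoff's Matrix-Tree theorem expresses the number of spanning trees of a graph as a determinant, and the earliest polynomial-time algorithms for sampling a uniform spanning tree were built on it \cite{Guenoche,Kulkarni}. A second family of algorithms, which begins with Aldous \cite{Aldous} and Broder \cite{Broder}, reads a tree off a random walk on the graph. A third family runs a Markov chain on the trees themselves \cite{FM,ALOV}. The \textit{down-up walk}, which removes a random edge and inserts a random replacement, belongs to this family and yields a nearly linear-time sequential sampler \cite{CGM,ALOVV}.

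Pemmaraju, Roy, and Sobel \cite{PRS} gave the first sampler that takes $o(n)$ rounds in the \cc{} model of distributed computing. Their algorithm belongs to the second family. It simulates a covering walk by means of matrix powers, Schur complements, shortcut graphs, and an approximation scheme for the permanent. In their conclusion they suggest the down-up walk as an alternative. Anari and Haqi \cite{AH} later reached polylogarithmically many rounds with a related walk that acts on the complement of the tree and requires estimates of all effective resistances.

This paper is about simplicity rather than speed. We show that the theorem of \cite{PRS} follows from the ordinary down-up walk, once the walk is allowed to replace $\lfloor\sqrt n\rfloor$ edges at a time.

\subsection{Preliminaries}
The input $G=(V,E)$ is a connected undirected graph with $n\ge2$ vertices and $m$ edges. We allow parallel edges, provided that $m=n^{O(1)}$. Trees and forests are identified with their edge sets, so a spanning tree has size $r=n-1$. We write $\mu$ for the uniform distribution on the spanning trees of $G$. The multigraph $G/e$ is obtained by contracting the edge $e$, keeping any parallel edges and loops that result. If $e$ is not a loop, then $T\mapsto T\setminus\{e\}$ is a bijection from the spanning trees of $G$ containing $e$ to the spanning trees of $G/e$.

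\subsection{Our Results}

\paragraph{Main Result: Sampling Spanning Trees Without Matrix Multiplication}

\begin{restatable}{theorem}{mainresult}
\label{thm:main}
For every $\epsilon\in(0,1)$, there is an $O(\sqrt n\log(n/\epsilon))$-round \cc{} algorithm that, given a connected unweighted graph, outputs a spanning tree whose distribution is within total variation distance $\epsilon$ of uniform. All local computation takes time polynomial in $n$ and $\log(1/\epsilon)$.
\end{restatable}

For $\epsilon=\Omega(1/n^c)$ with $c$ constant, this is $O(\sqrt n\log n)$ rounds with polynomial-time local computation. Theorem 1 of \cite{PRS} asserts the same with $\tilde O(n^{1/2+\alpha})$ rounds, where $O(n^\alpha)$ is the round complexity of matrix multiplication and $\tilde O$ hides polylogarithmic factors. Their theorem therefore follows, whatever the value of $\alpha\ge0$.

\paragraph{Remark.} A footnote in \cite{PRS} extends their theorem to positive integer edge weights bounded by a polynomial in $n$, where the probability of a tree is proportional to the product of its weights. Our proof covers this case too: regard an edge of weight $w$ as $w$ parallel edges.

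\subsection{Overview of Our Algorithm and Key Techniques}

\paragraph{A Sequential Algorithm.} Outline 1 is the standard down-up walk with $k$ edges replaced per step. We call each step a \textit{phase}.

\begin{tcolorbox}[title=Outline 1. The down-up walk,colback=white,colframe=black]
\begin{enumerate}
\item Let $T$ be any spanning tree of $G$.
\item Repeat $t$ times:
\begin{enumerate}
\item Delete a uniformly random set of $k$ edges from $T$, leaving a forest $F$.
\item Replace $T$ by a uniformly random spanning tree of $G$ that contains $F$.
\end{enumerate}
\item Return $T$.
\end{enumerate}
\end{tcolorbox}

\paragraph{The Cost of a Phase.} The forest $F$ has $k+1$ components. For step 2(b), a leader machine needs just two things about each pair of components: the number of edges between them, and one of those edges chosen at random. If $k=\lfloor\sqrt n\rfloor$, there are at most $n$ pairs. Each pair can then have its own machine, which reports to the leader in a single message.

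\paragraph{The Number of Phases.} We measure progress by the relative entropy of the law of $T$ with respect to $\mu$. Deleting a random $k/r$ fraction of the edges removes at least a $k/r$ fraction of this quantity, and step 2(b) cannot increase it. It is at most $m$ at the start, so $O((n/k)\log(n/\epsilon))$ phases are enough.

\subsection{Barriers to Further Improvements}
No other choice of $k$ takes this implementation below the order of $\sqrt n$ rounds. On the complete graph, a uniform spanning tree shares fewer than two edges with the starting tree on average, so $\Omega(n/k)$ phases are necessary. In each phase the leader receives $\Theta(k^2)$ reports, which takes $\Omega(1+k^2/n)$ rounds. Also, our sampler is approximate. We do not reprove the slower exact variant sketched in the appendix of \cite{PRS}.

\subsection{Other Related Work}
The closest work is that of Anari and Haqi \cite{AH}. Their round bound is much better than ours, holds even in the broadcast version of the model, and also implies the theorem of \cite{PRS}. They estimate effective resistances with the distributed spectral sparsifier of Forster and de Vos \cite{FdV}, orient the edges to balance communication, and split edges to make the distribution nearly isotropic. They then invoke the mixing theorem of Anari, Liu, and Vuong \cite{ALV}, whose proof combines a strengthened entropy inequality, concentration of marginals under random restrictions, and an average-case local-to-global argument. We use none of these ingredients. Our entire mixing analysis is a special case of background material that \cite{ALV} collects in its preliminaries, and we prove it in full.

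We claim no novelty for that analysis. Lemma \ref{lem:entropy} is due to Cryan, Guo, and Mousa \cite[Lemma 11]{CGM}, who prove it for all homogeneous strongly log-concave distributions. Our proof specializes the entropic independence argument of Anari, Jain, Koehler, Pham, and Vuong \cite[Theorems 4 and 5]{AJKPV}. For spanning trees, the one property of the generating polynomial that their argument needs is the classical inequality between the determinant and the trace.

Having a leader merge the components of a forest is a familiar device in minimum spanning tree algorithms for this model \cite{LPPP,HPPSS}. Batches of square-root size also appear, with rejection sampling, in the parallel determinantal samplers of \cite{ABTV}. Our contribution is the observation that a down-up step on $\lfloor\sqrt n\rfloor$ edges can be performed exactly in four rounds, and that this suffices for the theorem.

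\subsection{Congested Clique Model}
There are $n$ machines, numbered $1,\dots,n$. Machine $v$ hosts vertex $v$, knows the edges incident to it, and has private random bits. In each synchronous round, a machine computes locally and then may send a separate $O(\log n)$-bit message to each machine. We call machine 1 the \textit{leader} and denote it by $\sfM$.

\subsection{Determinants and Relative Entropy}
Consider a multigraph with vertices $1,\dots,r+1$. For an edge $e$ with endpoints $u$ and $v$, let $b_e\in\mathbb R^r$ be the difference of the $u$-th and $v$-th standard basis vectors of $\mathbb R^{r+1}$, with the last coordinate dropped. For real edge weights $z=(z_e)$, let $L(z)=\sum_e z_e b_eb_e^{\top}$. This matrix is positive semidefinite when $z\ge0$.

\begin{fact}[Matrix-Tree Theorem; see \cite{Bollobas}]
\label{fact:mt}
$\det L(z)=\sum_T\prod_{e\in T}z_e$, where the sum is over all spanning trees.
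\end{fact}

Let $P$ and $Q$ be distributions on a finite set, with $Q(x)>0$ whenever $P(x)>0$. Their \textit{relative entropy} is $\KL{P}{Q}=\E_{x\sim P}\ln\frac{P(x)}{Q(x)}$.

\begin{fact}[See \cite{CT}]
\label{fact:kl}
Relative entropy has the following properties.
\begin{enumerate}
\item \textup{(Chain rule)} If $P$ and $Q$ are laws of a pair $(X,Y)$, then
\[\KL{P}{Q}=\KL{P_X}{Q_X}+\E_{x\sim P_X}\KL{P_{Y|X=x}}{Q_{Y|X=x}}.\]
\item \textup{(Data processing)} If the same randomized map sends $P$ to $P'$ and $Q$ to $Q'$, then $\KL{P'}{Q'}\le\KL{P}{Q}$.
\item \textup{(Pinsker)} The total variation distance between $P$ and $Q$ is at most $\sqrt{\KL{P}{Q}/2}$.
\end{enumerate}
\end{fact}

\subsection{Sampling Weighted Spanning Trees Locally}
\label{sec:local}
Let $H$ be a connected multigraph with positive integer weights $w$, and let $Z(H)=\sum_\tau\prod_{e\in\tau}w_e$, summed over its spanning trees $\tau$. A machine that knows $H$ can sample $\tau$ with probability $\prod_{e\in\tau}w_e/Z(H)$ by the classical method \cite{Guenoche,Kulkarni}. While $H$ has more than one vertex, take an edge $e$ that is not a loop. With probability $w_eZ(H/e)/Z(H)$, add $e$ to $\tau$ and contract it; otherwise delete it. Correctness follows by induction from $Z(H)=w_eZ(H/e)+Z(H-e)$. By Fact \ref{fact:mt}, each value of $Z$ is the determinant of an integer matrix, so it can be computed exactly in polynomial time.

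\section{Sampling Spanning Trees by Deleting and Reconnecting}
Set $k=\lfloor\sqrt n\rfloor$, and note that $1\le k\le r$. Until Section \ref{sec:precision}, we assume that a machine can draw an exactly uniform integer from any given range.

\subsection{One Phase}
Since $\binom{k+1}{2}\le k^2\le n$, we can assign distinct machines $\sfM_{p,q}$ to the pairs $0\le p<q\le k$, say in lexicographic order. At the start of a phase, $\sfM$ holds a spanning tree $T$. All random choices below use fresh randomness.

\begin{algorithm}[H]
\caption{One phase}
\label{alg:phase}
\begin{algorithmic}[1]
\State $\sfM$ deletes a uniformly random set of $k$ edges from $T$, leaving a forest $F$ with components $V_0,\dots,V_k$. It sends each vertex the index of its component.
\State Each vertex sends its index to its neighbors in $G$.
\State For each pair $p<q$, each $v\in V_p$ computes the number $d_q(v)$ of edges from $v$ to $V_q$. If $d_q(v)>0$, it picks one of these edges uniformly and sends it, with $d_q(v)$, to $\sfM_{p,q}$.
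\State Each $\sfM_{p,q}$ computes $w_{p,q}=\sum_{v\in V_p}d_q(v)$. If $w_{p,q}>0$, it selects one received edge $e_{p,q}$, taking the edge from $v$ with probability $d_q(v)/w_{p,q}$, and sends $e_{p,q}$ and $w_{p,q}$ to $\sfM$.
\State $\sfM$ forms the graph $H$ on $\{0,\dots,k\}$ with an edge $pq$ of weight $w_{p,q}$ whenever $w_{p,q}>0$. It samples a spanning tree $\tau$ of $H$ as in Section \ref{sec:local} and sets $T:=F\cup\{e_{p,q}:pq\in\tau\}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:phase}
Algorithm \ref{alg:phase} takes four rounds and polynomial local time. Conditioned on $F$, the new tree is uniform among the spanning trees of $G$ that contain $F$.
\end{lemma}
\begin{proof}
In each of Steps 1--4, a machine sends any other machine at most one message, which has $O(\log n)$ bits. Step 5 is local, and $H$ is connected because $G$ is. All steps take polynomial time.

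Now fix $F$, which determines $H$. Exactly $w_{p,q}$ edges of $G$ join $V_p$ to $V_q$. Such an edge, with endpoint $v\in V_p$, becomes $e_{p,q}$ with probability $\frac1{d_q(v)}\cdot\frac{d_q(v)}{w_{p,q}}=\frac1{w_{p,q}}$. The edges $e_{p,q}$ and the tree $\tau$ are mutually independent. The spanning trees of $G$ containing $F$ correspond bijectively to the choices of a spanning tree $\tau$ of $H$ together with one edge between $V_p$ and $V_q$ for each $pq\in\tau$. Each is therefore produced with probability
\[
\frac{\prod_{pq\in\tau}w_{p,q}}{Z(H)}\cdot\prod_{pq\in\tau}\frac1{w_{p,q}}=\frac1{Z(H)}.\qedhere
\]
\end{proof}

\subsection{Analysis}
In Lemmas \ref{lem:amgm} and \ref{lem:entropy}, $G$ is any connected multigraph on $r+1\ge2$ vertices, and $\mu$ is uniform on its spanning trees. Given a distribution $\nu$ on spanning trees, draw $T\sim\nu$ and list its edges in uniformly random order. For $0\le j\le r$, let $\nu_j$ be the law of the sequence formed by the first $j$ edges. Then
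\[
\nu_1(e)=\frac1r\Pr_{T\sim\nu}[e\in T]
\qquad\text{and}\qquad
\KL{\nu_r}{\mu_r}=\KL{\nu}{\mu}.
\]
The second identity holds because ordering the edges divides both $\nu(T)$ and $\mu(T)$ by $r!$.

\begin{lemma}
\label{lem:amgm}
For all edge weights $z\ge0$,
\[
\E_{T\sim\mu}\prod_{e\in T}z_e\le\Big(\sum_e\mu_1(e)z_e\Big)^r.
\]
\end{lemma}
\begin{proof}
Let $L=L(\mathbf 1)$, where $\mathbf 1$ is the all-ones vector. By Fact \ref{fact:mt}, $\det L$ is the number of spanning trees, so $L$ is positive definite. The $r\times r$ matrix $A=L^{-1/2}L(z)L^{-1/2}$ is positive semidefinite, and for every real $x$, Fact \ref{fact:mt} gives
\[
\det(I+xA)=\frac{\det L(\mathbf 1+xz)}{\det L}=\E_{T\sim\mu}\prod_{e\in T}(1+xz_e).
\]
Comparing the coefficients of $x^r$ and of $x$ shows that $\det A=\E_{T\sim\mu}\prod_{e\in T}z_e$ and $\operatorname{tr}A=r\sum_e\mu_1(e)z_e$. The AM--GM inequality, applied to the eigenvalues of $A$, gives $\det A\le(\frac1r\operatorname{tr}A)^r$.
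\end{proof}

\begin{lemma}
\label{lem:entropy}
For every distribution $\nu$ on spanning trees and every $0\le j\le r$,
\[
\KL{\nu_j}{\mu_j}\le\frac jr\,\KL{\nu}{\mu}.
\]
\end{lemma}
\begin{proof}
Write $D_i=\KL{\nu_i}{\mu_i}$, so that $D_r=\KL{\nu}{\mu}$. We use induction on $j$, for all multigraphs at once. The case $j=0$ is trivial.

For $j=1$, let $z_e=\nu_1(e)/\mu_1(e)$ if $\nu_1(e)>0$, and let $z_e=0$ otherwise. Then $\sum_e\mu_1(e)z_e=1$ and $rD_1=\E_{T\sim\nu}\sum_{e\in T}\ln z_e$. By concavity of the logarithm and Lemma \ref{lem:amgm},
\[
rD_1-D_r
=\E_{T\sim\nu}\ln\Big(\frac{\mu(T)}{\nu(T)}\prod_{e\in T}z_e\Big)
\le\ln\Big(\sum_{T:\,\nu(T)>0}\mu(T)\prod_{e\in T}z_e\Big)
\le\ln 1=0.
\]

For $j\ge2$, condition on the first edge in the list being $e$. The other edges form a spanning tree of $G/e$, with some law $\nu^e$, and they are still listed in uniformly random order. The corresponding law $\mu^e$ is uniform on the spanning trees of $G/e$. The chain rule gives
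\[
D_i-D_1=\E_{e\sim\nu_1}\KL{\nu^e_{i-1}}{\mu^e_{i-1}}\qquad\text{for }1\le i\le r.
\]
The induction hypothesis for $G/e$ says that $\KL{\nu^e_{j-1}}{\mu^e_{j-1}}\le\frac{j-1}{r-1}\KL{\nu^e_{r-1}}{\mu^e_{r-1}}$. Averaging over $e\sim\nu_1$ gives $D_j-D_1\le\frac{j-1}{r-1}(D_r-D_1)$. Since $D_1\le D_r/r$,
\[
D_j\le\frac{j-1}{r-1}D_r+\frac{r-j}{r-1}D_1
\le\Big(\frac{j-1}{r-1}+\frac{r-j}{r(r-1)}\Big)D_r=\frac jr D_r.\qedhere
\]
\end{proof}

We now return to the input graph.

\begin{lemma}
\label{lem:mix}
From any starting tree, after $t=\lceil\frac nk\ln\frac{2m}{\epsilon^2}\rceil$ phases the law of $T$ is within total variation distance $\epsilon/2$ of $\mu$.
\end{lemma}
\begin{proof}
Let $\nu$ and $\nu'$ be the laws of $T$ before and after a phase. Consider the randomized map that takes a list of $r-k$ edges forming a forest and returns a uniform spanning tree containing them. By Lemma \ref{lem:phase}, it sends $\nu_{r-k}$ to $\nu'$. It also sends $\mu_{r-k}$ to $\mu$, because a uniform tree, conditioned on the first $r-k$ edges of its list, is uniform among the trees containing those edges. By data processing and Lemma \ref{lem:entropy},
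\[
\KL{\nu'}{\mu}\le\KL{\nu_{r-k}}{\mu_{r-k}}\le\Big(1-\frac kr\Big)\KL{\nu}{\mu}\le \exp(-k/n)\,\KL{\nu}{\mu}.
\]
The initial relative entropy is the logarithm of the number of spanning trees, which is at most $\ln 2^m\le m$. After $t$ phases it is at most $m\exp(-tk/n)\le\epsilon^2/2$, and Pinsker's inequality gives the claim.
\end{proof}

\subsection{Numerical Precision}
\label{sec:precision}
All arithmetic in the algorithm is exact, so it only remains to make the random choices from fair bits. Steps 1, 3, 4, and 5 make at most $k$, $nk$, $n$, and $n$ choices respectively, and hence at most $4n^2$ per phase. Each choice is determined by a uniform integer in $\{0,\dots,B-1\}$, for some $B$ with polynomially many bits.

Let $\delta=\epsilon/(8n^2t)$. In place of each such draw, take a random integer with $\lceil\log_2(B/\delta)\rceil$ bits and reduce it modulo $B$. The integer falls in an incomplete final block of $B$ consecutive values with probability at most $\delta$, and otherwise its residue is uniform. We can therefore couple the ideal and actual executions, draw by draw, so that they differ with probability at most $4n^2t\delta=\epsilon/2$. Every actual execution is also a possible ideal execution, so the output is always a spanning tree.

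\subsection{Putting It All Together}
\mainresult*
\begin{proof}
The machines exchange their degrees in one round, so that all of them know $m$ and the number $t$ from Lemma \ref{lem:mix}.

They next find a starting tree by Bor\r{u}vka's method. All machines keep a copy of the same forest, initially empty. In each round, every vertex with an edge leaving its component announces one such edge to everyone. The machines add the announced edges in order of sender, skipping any edge that closes a cycle. Until the forest is connected, every component merges with another in each round, so $\lceil\log_2n\rceil$ rounds suffice.

The machines then run Algorithm \ref{alg:phase} $t$ times. Finally, $\sfM$ roots the tree and sends each vertex its parent edge, which that vertex announces to everyone.

By Lemma \ref{lem:phase}, the number of rounds is at most $4t+\lceil\log_2n\rceil+3$. This is $O(\sqrt n\log(n/\epsilon))$, because $k\ge\sqrt n/2$ and $m=n^{O(1)}$. By Lemma \ref{lem:phase} and Section \ref{sec:precision}, local computation is polynomial in $n$ and $\log(1/\epsilon)$. By Lemma \ref{lem:mix} and Section \ref{sec:precision}, the law of the output is within total variation distance $\epsilon/2+\epsilon/2=\epsilon$ of uniform.
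\end{proof}

\section{Conclusion}
The sublinear bound of Pemmaraju, Roy, and Sobel follows from two facts. A set of $\lfloor\sqrt n\rfloor$ tree edges can be resampled in four rounds, and doing so for a random set removes an $\Omega(1/\sqrt n)$ fraction of the relative entropy with respect to the uniform distribution. It would be interesting to find an equally short argument for exact sampling, or for the polylogarithmic bound of Anari and Haqi.

\end{document}
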